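\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\def\R{\mathbb{R}}
\def\cT{\mathcal{T}}
\def\cJ{\mathcal{J}}
\def\cE{\mathcal{E}}
\def\LT{{L_2(\Omega)}}
\def\HO{{H^1(\Omega)}}
\def\HT{{H^2(\Omega)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\tr}{tr}
\begin{document}
\title[$C^1$ FEMs with Gradient Constraints at the Vertices]
{The order of convergence of $C^1$ finite element methods with gradient
constraints at the vertices for elliptic optimal control problems in two and
three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We study $C^1$ Hermite finite element methods for the distributed control of the
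Poisson equation with homogeneous Dirichlet condition, $L_2$ control cost, and a
convex pointwise constraint on the gradient of the state that is enforced at the
vertices of a quasi-uniform mesh. In one dimension this method is of first order.
On convex polytopes in dimension $d=2,3$, for sufficiently regular data that are
compatible with the boundary condition (for instance, constant bounds and no
source term), we prove that the optimal control belongs to $H^1_0$ and that the
$H^2$ error of the state is $O(h^{2/(d+1)}+h^\alpha)$, where $\alpha$ is the index
of elliptic regularity. If $\alpha>2/(d+1)$, as on rectangles and boxes, we
construct smooth data for which the error is at least $ch^{2/3}$ in two dimensions
and $ch^{1/2}|\ln h|^{-5}$ in three, whatever the fixed polynomial degree. Both
results rest on a two-sided comparison of the method with a quadratic penalty
method. When $\alpha=1$, this comparison also shows that the convergence is of
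first order if and only if there is a square integrable Lagrange multiplier.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:Introduction}
Let $\Omega\subset\R^d$ ($d=2,3$) be a bounded convex polygonal or polyhedral
domain, $y_d\in\LT$ and $\beta>0$. We seek the pair
$(\bar y,\bar u)\in H^1_0(\Omega)\times\LT$ that minimizes
\begin{equation}\label{eq:J}
 J(y,u)=\frac12\big[\|y-y_d\|_\LT^2+\beta\|u\|_\LT^2\big]
\end{equation}
subject to
\begin{alignat}{2}
 -\Delta y&=u+f&\qquad&\text{in $\Omega$},\label{eq:PDE}\\
 \nabla y(x)&\in D(x):=\Psi(x)+D&\qquad&\text{for a.e.\ $x\in\Omega$},
 \label{eq:Constraint}
\end{alignat}
where $D\neq\R^d$ is a closed convex subset of $\R^d$. Our standing assumptions are
that, for some $\kappa>0$,
\begin{equation}\label{eq:Data}
\begin{gathered}
 f\in H^1_0(\Omega),\qquad \Psi\in[H^2_0(\Omega)\cap W^{2,\infty}(\Omega)]^d,\\
 \{q\in\R^d:\,|q|\leq\kappa\}\subset D(x)\qquad\forall\,x\in\bar\Omega.
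\end{gathered}
\end{equation}
\begin{remark}\rm
With $\Psi=0$ this covers the Euclidean bound $|\nabla y|\leq1$ and the
componentwise bounds $\partial_iy\leq1$ or $|\partial_iy|\leq1$. Nothing is
assumed about the active set, which may reach $\partial\Omega$.
\end{remark}
\par
We fix an index of elliptic regularity, that is, a number $\alpha\in(0,1]$ such that
\begin{equation}\label{eq:alpha}
 \|z\|_{H^{2+\alpha}(\Omega)}\leq C\|\Delta z\|_\HO
 \qquad\text{whenever $z,\Delta z\in H^1_0(\Omega)$}.
\end{equation}
Such a number exists because $\Omega$ is convex \cite{Dauge,Grisvard}. On
rectangles and boxes, odd reflection shows that one can take $\alpha=1$.
\par
Optimality conditions for gradient constraints were established in \cite{CF}.
The finite element error analyses in two and three dimensions force the state
into $C^1(\bar\Omega)$ through the formulation of the problem. Pointwise bounds
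on the control are added in \cite{DGH}, where the control error of a mixed method
is shown to be $O(h^{1/2}|\ln h|^{1/2})$, and an $L_r$ control cost with $r>d$ is
used in \cite{GH,OW}.
\par
Brenner, Sung and Wollner \cite{BSW1,BSW2} treated the one dimensional problem
with the cost \eqref{eq:J} as a fourth order variational inequality, following
the approach to constraints on the values of the state in \cite{BS}. They used
cubic Hermite elements and imposed the derivative constraint at the grid points.
For sufficiently regular data they proved that $\bar y\in H^3$, that the
multiplier has an $L_2$ density in the interior, and that the $H^2$ error is
$O(h)$. Both papers close by asking what happens in higher dimensions, where
$\nabla\bar y$ solves an obstacle problem for the vector Laplacian over curl-free
fields (see also \cite[Section~2.2]{GT}).
\par
We answer this question for \eqref{eq:J}--\eqref{eq:Data}. The regularity carries
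over, but the other two conclusions do not. Let $\bar y_h$ be computed with any
$C^1$ Hermite element on a quasi-uniform mesh (the precise hypotheses are
(H1)--(H3) in Section~\ref{sec:Discrete}), with \eqref{eq:Constraint} imposed at
the vertices. We prove the following.
\begin{enumerate}
\item[(i)] We have $\bar u\in H^1_0(\Omega)$ and $\bar y\in H^{2+\alpha}(\Omega)$
(Theorem~\ref{thm:Regularity}).
\item[(ii)] We have $\|\bar y-\bar y_h\|_\HT\leq C(h^{2/(d+1)}+h^\alpha)$
(Theorem~\ref{thm:Upper}).
\item[(iii)] If $\alpha>2/(d+1)$, $f=0$ and $\Psi=0$, then for every admissible
$D$ there is $y_d\in C_c^\infty(\Omega)$ such that, for all small $h$, this error
is at least $ch^{2/3}$ when $d=2$ and $ch^{1/2}|\ln h|^{-5}$ when $d=3$
(Theorem~\ref{thm:Lower}).
\item[(iv)] If $\alpha=1$, the error is $O(h)$ if and only if the problem has a
Lagrange multiplier in $[\LT]^d$ (Corollary~\ref{cor:FirstOrder}).
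\end{enumerate}
On an interval, a rectangle and a box, the worst case orders of the method are
therefore $1$, $2/3$ and $1/2$, the last one up to a logarithm.
\par
The reason is that the gradient of a Hermite function at a vertex is a degree of
freedom that is independent of the function values. Changing it by an amount
$\delta$ costs an energy of order $h^{-2}\delta^2$ per unit volume, so that the
vertex constraints act like a quadratic penalty with weight $h^{-2}$.
Theorem~\ref{thm:Equivalence} turns this observation into a two-sided error
estimate. The order is then determined by how strongly the multiplier can
concentrate. We show that it cannot concentrate on sets of dimension less than
one, and that for smooth data it can concentrate on a segment ($d=2$) or on
arbitrarily thin needles ($d=3$).
\par
Section~\ref{sec:Continuous} deals with the continuous problem and its
penalization, and Section~\ref{sec:Discrete} with the finite element method. The
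lower bounds are proved in Section~\ref{sec:Lower}. In Section~\ref{sec:Variant}
we show that, for constant componentwise bounds on uniform Cartesian meshes, a
different discrete constraint restores first order convergence.
Section~\ref{sec:Conclusion} lists what is left open, and two computations are
deferred to the appendices.
\par
The positive constants $C$ and $c$ may depend on the data, the element and the
regularity of the meshes, but never on the mesh size $h$ or the penalty parameter
$t$. Both $h$ and $t$ are taken in $(0,1]$.

\section{The Continuous Problem}\label{sec:Continuous}
Let $V=\HT\cap H^1_0(\Omega)$ and
\begin{equation*}
 a(y,z)=\int_\Omega(\beta\Delta y\,\Delta z+yz)\,dx,\qquad
 \ell(z)=\int_\Omega(y_dz-\beta f\Delta z)\,dx.
\end{equation*}
Since $\Omega$ is convex, $\Delta:V\to\LT$ is an isomorphism \cite{Grisvard}.
Hence $\|z\|_a=a(z,z)^{1/2}$, $\|\Delta z\|_\LT$ and $\|z\|_\HT$ are equivalent
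norms on $V$. After eliminating $u$, we see that $\bar y$ is the unique minimizer
of $\cJ(y)=\frac12a(y,y)-\ell(y)$ over the closed convex set
\begin{equation*}
 K=\{y\in V:\,\nabla y(x)\in D(x)\text{ a.e.\ in }\Omega\},
\end{equation*}
which contains $0$. Equivalently, $\bar y\in K$ satisfies
\begin{equation}\label{eq:VI}
 a(\bar y,y-\bar y)\geq\ell(y-\bar y)\qquad\forall\,y\in K.
\end{equation}

\subsection{A Penalized Problem}
We use the Moreau--Yosida regularization (cf.\ \cite{HK}) as an analytical tool.
The function $F(q)=\frac12\dist(q,D)^2$ is convex. Its gradient is $q$ minus the
projection of $q$ onto $D$, and is Lipschitz continuous with constant $1$. Let
$y_t$ be the minimizer over $V$ of
\begin{equation*}
 \cJ_t(y)=\cJ(y)+\frac1t\int_\Omega F(\nabla y-\Psi)\,dx,
\end{equation*}
and let
\begin{equation*}
 u_t=-\Delta y_t-f,\qquad \sigma_t=t^{-1}(\nabla F)(\nabla y_t-\Psi)\in[\HO]^d.
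\end{equation*}
Then $t|\sigma_t(x)|=\dist(\nabla y_t(x),D(x))$ and
\begin{equation}\label{eq:EL}
 a(y_t,z)-\ell(z)+\int_\Omega\sigma_t\cdot\nabla z\,dx=0\qquad\forall\,z\in V.
\end{equation}
\par
Let $\delta(x,q)$ be the signed distance from $q$ to $\partial D(x)$, negative
inside $D(x)$. Where $\sigma_t\neq0$, the set $D(x)$ lies in the half-space with
outer normal $\sigma_t$ whose boundary passes through $\nabla y_t-t\sigma_t$.
Comparing the two signed distances gives, for a.e.\ $x$,
\begin{equation}\label{eq:Normal}
 \sigma_t\cdot(\nabla y_t-q)\geq t|\sigma_t|^2-\delta(x,q)|\sigma_t|
 \qquad\forall\,q\in\R^d.
\end{equation}
For $q=0$ this yields, by \eqref{eq:Data},
\begin{equation}\label{eq:Cone}
 \sigma_t\cdot\nabla y_t\geq t|\sigma_t|^2+\kappa|\sigma_t|.
\end{equation}
The choice $z=y_t$ in \eqref{eq:EL} now shows that
\begin{equation}\label{eq:Basic}
 \|y_t\|_a^2+t\|\sigma_t\|_\LT^2+\|\sigma_t\|_{L_1(\Omega)}\leq C.
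\end{equation}
Consequently all weak limit points of $y_t$ as $t\downarrow0$ belong to $K$. Since
$\cJ(y_t)\leq\cJ_t(y_t)\leq\cJ(\bar y)$, weak lower semicontinuity implies
\begin{equation}\label{eq:Limit}
 y_t\rightharpoonup\bar y\ \text{in $V$}\quad\text{and}\quad
 \cJ_t(y_t)\to\cJ(\bar y)\qquad\text{as $t\downarrow0$}.
\end{equation}

\subsection{Regularity}
The following lemma, proved in Appendix~\ref{app:Inequality}, is a nonlinear
version of the classical inequality $|v|_\HT\leq\|\Delta v\|_\LT$ on convex domains.
\begin{lemma}\label{lem:Convex}
If $v\in V$ and $\theta=(\nabla F)(\nabla v-\Psi)$, then
\begin{equation}\label{eq:Convex}
 \int_\Omega(\Div\theta)\Delta v\,dx\geq\int_\Omega|\nabla\theta|^2dx
 -\int_\Omega\theta\cdot\Delta\Psi\,dx.
\end{equation}
\end{lemma}
\begin{theorem}\label{thm:Regularity}
Under the assumptions \eqref{eq:Data}, we have $u_t\in H^1_0(\Omega)$ and
\begin{equation}\label{eq:Uniform}
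 \|u_t\|_\HO+\|y_t\|_{H^{2+\alpha}(\Omega)}+\|\nabla y_t\|_{L_\infty(\Omega)}
 +t^{1/2}|\sigma_t|_\HO\leq C.
\end{equation}
Moreover $\bar u\in H^1_0(\Omega)$ and $\bar y\in H^{2+\alpha}(\Omega)$.
\end{theorem}
\begin{proof}
Equation \eqref{eq:EL} says that
$-\beta\int_\Omega u_t\Delta z\,dx=\int_\Omega(y_d-y_t+\Div\sigma_t)z\,dx$ for all
$z\in V$. As $\Delta$ maps $V$ onto $\LT$, the function $u_t$ coincides with the
solution in $H^1_0(\Omega)$ of
\begin{equation}\label{eq:Adjoint}
 \beta\int_\Omega\nabla u_t\cdot\nabla z\,dx
 =\int_\Omega(y_d-y_t+\Div\sigma_t)z\,dx\qquad\forall\,z\in H^1_0(\Omega).
\end{equation}
We take $z=u_t+f=-\Delta y_t$ and apply Lemma~\ref{lem:Convex} with
$\theta=t\sigma_t$ to find
\begin{equation*}
 \beta\int_\Omega\nabla u_t\cdot\nabla(u_t+f)\,dx+t|\sigma_t|_\HO^2
 \leq\int_\Omega\big[(y_t-y_d)\Delta y_t+\sigma_t\cdot\Delta\Psi\big]dx.
\end{equation*}
The right-hand side is bounded by \eqref{eq:Basic}. This controls the first and
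the last term in \eqref{eq:Uniform}, and \eqref{eq:alpha} controls the second.
The Green function of a convex domain has its gradient bounded by
$C|x-x'|^{1-d}$ \cite{Fromm}. Since $d\leq3$, it follows that
$\|\nabla y_t\|_{L_\infty(\Omega)}\leq C\|\Delta y_t\|_{L_6(\Omega)}\leq C$.
The assertions on $\bar u$ and $\bar y$ follow from \eqref{eq:Limit}.
\end{proof}
\begin{remark}\rm
Testing with the Laplacian of the solution is a standard device for second order
variational inequalities that goes back to \cite{BrezisS}. The $H^1$ regularity of
the control for constraints on the values of the state can be found in \cite{CMV}.
\end{remark}
\par
By \eqref{eq:Uniform}, \eqref{eq:Adjoint} and the Riesz representation theorem,
there are vector fields $G_t$ with $\|G_t\|_\LT\leq C$ such that
\begin{equation}\label{eq:G}
 \int_\Omega\sigma_t\cdot\nabla z\,dx=\int_\Omega G_t\cdot\nabla z\,dx
 \qquad\forall\,z\in H^1_0(\Omega).
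\end{equation}

\subsection{Concentration of the Multiplier}
The identity \eqref{eq:G} only controls the divergence of $\sigma_t$. We combine
it with \eqref{eq:Cone} to control the local mass
\begin{equation*}
 m(x,r)=\int_{\Omega\cap B(x,r)}|\sigma_t|\,dx',
\end{equation*}
where $B(x,r)$ is the open ball. The result is similar in spirit to the dimension
bounds for transport densities in \cite{DP}.
\begin{lemma}\label{lem:Mass}
For $x_0\in\Omega$ and $0<r\leq1$ we have, with $C$ independent of $x_0$ and $r$,
\begin{gather}
 m(x_0,r)\leq Cr\int_\Omega\frac{|G_t(x)|}{r+|x-x_0|}\,dx,\label{eq:Mass1}\\
 \int_\Omega m(x,r)|\sigma_t(x)|\,dx\leq Cr.\label{eq:Mass2}
\end{gather}
\end{lemma}
\begin{proof}
Let $L\geq\kappa$ be a Lipschitz constant for all the functions $y_t$, and set
\begin{gather*}
 b=\max\{0,y_t(x_0)-Lr\},\qquad \omega(x)=2Lr+\frac\kappa2|x-x_0|,\\
 \phi=\min\{1,(y_t-b)^+/\omega\}.
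\end{gather*}
The function $\phi$ is Lipschitz continuous, and it vanishes on $\partial\Omega$
because $b\geq0$. Almost everywhere, $\nabla\phi=(\nabla y_t-\phi\nabla\omega)/\omega$
on $U=\{0<y_t-b<\omega\}$ and $\nabla\phi=0$ outside $U$. By \eqref{eq:Cone},
\begin{equation*}
 \sigma_t\cdot\nabla\phi\geq\frac{\kappa|\sigma_t|}{2\omega}
 \quad\text{and}\quad|\nabla\phi|\leq\frac{2L}\omega\qquad\text{on $U$}.
\end{equation*}
Every point of $\Omega\cap B(x_0,r)$ with $y_t>0$ belongs to $U$, and
$\omega\leq3Lr$ there. Thus \eqref{eq:G} with $z=\phi$ gives
\begin{equation*}
 \frac\kappa{6Lr}\int_{B(x_0,r)\cap\{y_t>0\}}|\sigma_t|\,dx
 \leq2L\int_\Omega\frac{|G_t|}\omega\,dx.
\end{equation*}
The same argument for $(-y_t,-\sigma_t,-G_t)$ handles the set $\{y_t<0\}$. On
$\{y_t=0\}$ we have $\nabla y_t=0$, and hence $\sigma_t=0$, almost everywhere.
This proves \eqref{eq:Mass1}.
\par
If $d=3$, the Cauchy--Schwarz inequality in \eqref{eq:Mass1} gives $m(x,r)\leq Cr$,
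and \eqref{eq:Mass2} follows from \eqref{eq:Basic}.
\par
If $d=2$, it gives $m(x,r)\leq Cr(1+|\ln r|)^{1/2}\leq Cr^{3/4}$. Summing over
dyadic annuli, we obtain $\int_\Omega|\sigma_t(x')||x-x'|^{-1/2}dx'\leq C$ for all
$x\in\Omega$. Since
$\int_\Omega|x-z|^{-1}|x'-z|^{-1}dz\leq C|x-x'|^{-1/2}$, the potential
$I(z)=\int_\Omega|\sigma_t(x)||x-z|^{-1}dx$ satisfies
\begin{equation*}
 \|I\|_\LT^2\leq C\int_\Omega\int_\Omega
 \frac{|\sigma_t(x)||\sigma_t(x')|}{|x-x'|^{1/2}}\,dx'dx\leq C.
\end{equation*}
By \eqref{eq:Mass1}, the left-hand side of \eqref{eq:Mass2} is at most
$Cr\int_\Omega|G_t|I\,dz\leq Cr$.
\end{proof}

\subsection{The Penalty Error}
Let $W(x)=-\delta(x,\nabla\bar y(x))\geq0$ be the slack in the constraint.
\begin{theorem}\label{thm:Penalty}
Under the assumptions \eqref{eq:Data}, we have
\begin{equation}\label{eq:Penalty}
 \|\bar y-y_t\|_a^2+t\|\sigma_t\|_\LT^2+\int_\Omega W|\sigma_t|\,dx
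 \leq Ct^{2/(d+1)}.
\end{equation}
\end{theorem}
\begin{proof}
Let $s=|\sigma_t|\in\HO$ and let $s_r(x)$ be its mean over $\Omega\cap B(x,r)$,
where $0<r\leq1$. By the convexity of $\Omega$ we have
$|\Omega\cap B(x,r)|\geq cr^d$ and
\begin{equation*}
 \int_{\Omega\cap(\Omega-w)}|s(x+w)-s(x)|^2dx\leq|w|^2|s|_\HO^2
 \qquad\forall\,w\in\R^d.
\end{equation*}
Hence $\|s-s_r\|_\LT\leq Cr|s|_\HO\leq Crt^{-1/2}$ by \eqref{eq:Uniform}, and
\eqref{eq:Mass2} implies
\begin{equation*}
 \|s\|_\LT^2=\int_\Omega s(s-s_r)\,dx+\int_\Omega ss_r\,dx
 \leq Crt^{-1/2}\|s\|_\LT+Cr^{1-d}.
\end{equation*}
With $r=t^{1/(d+1)}$ we conclude that $t\|\sigma_t\|_\LT^2\leq Ct^{2/(d+1)}$.
\par
As in \cite{HSW}, we pass from the violation of the constraint to the optimal
value. We have
\begin{equation*}
 \cJ_{t/2}(y_{t/2})\leq\cJ_{t/2}(y_t)=\cJ_t(y_t)+\frac t2\|\sigma_t\|_\LT^2
 \leq\cJ_t(y_t)+Ct^{2/(d+1)}.
\end{equation*}
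Summing over $t,t/2,t/4,\dots$ and using \eqref{eq:Limit}, we find
$\cJ(\bar y)-\cJ_t(y_t)\leq Ct^{2/(d+1)}$. On the other hand, \eqref{eq:EL} and
\eqref{eq:Normal} with $q=\nabla\bar y(x)$ give
\begin{align*}
 \cJ(\bar y)-\cJ_t(y_t)&=\frac12\|\bar y-y_t\|_a^2
 +\int_\Omega\sigma_t\cdot\nabla(y_t-\bar y)\,dx-\frac t2\|\sigma_t\|_\LT^2\\
 &\geq\frac12\|\bar y-y_t\|_a^2+\frac t2\|\sigma_t\|_\LT^2
 +\int_\Omega W|\sigma_t|\,dx.\qedhere
\end{align*}
\end{proof}

\section{The Discrete Problem}\label{sec:Discrete}
Let $\cT_h$ be a shape regular and quasi-uniform mesh of $\Omega$, either
simplicial or Cartesian, and let $P_h$ be the corresponding $P_1$ or $Q_1$ nodal
interpolation operator. For a vertex $p$, let $N_p=\R^d$ if $p\in\Omega$, let
$N_p$ be the span of the normal if $p$ is in the relative interior of a
$(d-1)$-dimensional face of $\Omega$, and let $N_p=\{0\}$ otherwise. Every
$v\in V\cap C^1(\bar\Omega)$ satisfies $\nabla v(p)\in N_p$.
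\par
We consider finite element spaces $V_h\subset V\cap C^1(\bar\Omega)$ with the
following properties.
\begin{enumerate}
\item[(H1)] The functions in $V_h$ are piecewise polynomials of bounded degree on
$\cT_h$, or on a shape regular subdivision of $\cT_h$ into cells of diameter
comparable to $h$.
\item[(H2)] For every $z\in V\cap H^{2+\alpha}(\Omega)$ there is $v\in V_h$ that
agrees with $z$ at the vertices and satisfies
\begin{equation*}
 |z-v|_\HO+h|z-v|_\HT\leq Ch^{1+\alpha}\|z\|_{H^{2+\alpha}(\Omega)}.
\end{equation*}
\item[(H3)] For any vectors $g_p\in N_p$ there is $v\in V_h$ with
$\nabla v(p)=g_p$ at all the vertices and $|v|_\HO^2\leq Ch^d\sum_p|g_p|^2$.
\end{enumerate}
\begin{remark}\rm
These are standard properties of the Hsieh--Clough--Tocher, Argyris and
Bogner--Fox--Schmit elements in two dimensions, and of the Worsey--Farin and
tricubic Hermite elements in three (cf.\ \cite{Ciarlet,LS}). For (H2) one averages
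the degrees of freedom of the quadratic Lagrange interpolant, respecting the
boundary condition. For (H3) one sets all the other degrees of freedom to zero.
Property (H3) is what we mean by a Hermite element.
\end{remark}
\par
The discrete state $\bar y_h$ is the minimizer of $\cJ$ over
\begin{equation}\label{eq:Kh}
 K_h=\{v\in V_h:\,P_h(\nabla v-\Psi)\in D\ \text{on $\bar\Omega$}\},
\end{equation}
and the discrete control is $\bar u_h=-\Delta\bar y_h-f$. Since $D$ is convex,
$v\in V_h$ belongs to $K_h$ exactly when $\nabla v(p)\in D(p)$ at every vertex.
This is the method of \cite{BSW1,BSW2} in dimension $d$. We have
\begin{equation}\label{eq:DVI}
 a(\bar y_h,v-\bar y_h)\geq\ell(v-\bar y_h)\qquad\forall\,v\in K_h.
\end{equation}
\par
In the rest of this section we take $t=h^2$ and write
\begin{equation*}
 E=\|\bar y-\bar y_h\|_a,\quad A=\|y_t-\bar y_h\|_a,\quad M=\min\{A,E\},\quad
 S=h\|\sigma_t\|_\LT.
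\end{equation*}
The next two lemmas measure how far $\bar y_h$ is from satisfying the continuous
constraint, and how far $y_t$ is from $K_h$.
\begin{lemma}\label{lem:Violation}
We have $\|\dist(\nabla\bar y_h,D(\cdot))\|_\LT\leq Ch(M+h^\alpha)$.
\end{lemma}
\begin{proof}
By \eqref{eq:Data} and \eqref{eq:Kh}, the distance is at most
$|\nabla\bar y_h-P_h\nabla\bar y_h|+Ch^2$. Let $z$ be $\bar y$ or $y_t$, and let
$H_T$ be the mean of $\nabla^2z$ over $T\in\cT_h$. Since $P_h$ reproduces affine
functions, an inverse estimate and the (fractional) Poincar\'e inequality give
\begin{align*}
 \|\nabla\bar y_h-P_h\nabla\bar y_h\|_{L_2(T)}
 &\leq Ch^{1+d/2}\|\nabla^2\bar y_h-H_T\|_{L_\infty(T)}\\
 &\leq Ch\big(|\bar y_h-z|_{H^2(T)}+h^\alpha|z|_{H^{2+\alpha}(T)}\big).
\end{align*}
It remains to sum the squares over $T$ and apply Theorem~\ref{thm:Regularity}.
\end{proof}
\begin{lemma}\label{lem:Recovery}
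There is $w\in K_h$ such that
\begin{equation}\label{eq:Recovery}
 |y_t-w|_\HO+h\|y_t-w\|_a\leq Ch(S+h^\alpha).
\end{equation}
\end{lemma}
\begin{proof}
We use symmetric averages, as in \cite{CN}. For a vertex with $N_p\neq\{0\}$ let
$B_p=\Omega\cap B(p,c_0h)$, where $c_0$ is so small that these sets are disjoint
balls or half-balls. Let $Q_p$ denote the mean over $B_p$ in the first case and the
mean over the flat part of $\partial B_p$ in the second. Then $Q_pl=l(p)$ for
affine $l$, and by the trace theorem and scaling,
\begin{equation}\label{eq:Qp}
 h^d|Q_pg|^2\leq C\big(\|g\|_{L_2(B_p)}^2+h^2|g|_{H^1(B_p)}^2\big)
 \qquad\forall\,g\in H^1(B_p).
\end{equation}
The vector $q_p=Q_p\nabla y_t$ belongs to $N_p$ because $y_t$ vanishes on
$\partial\Omega$, and $|q_p|\leq C$ by \eqref{eq:Uniform}. The sums below run over
the vertices with $N_p\neq\{0\}$.
\par
Let $v$ be the approximation of $y_t$ from (H2). The Bramble--Hilbert lemma
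\cite{DS} provides affine fields $l_p$ with
\begin{equation*}
 \|\nabla y_t-l_p\|_{L_2(B_p)}+h|\nabla y_t-l_p|_{H^1(B_p)}
 \leq Ch^{1+\alpha}|y_t|_{H^{2+\alpha}(B_p)}.
\end{equation*}
We write $\nabla v(p)-q_p=(\nabla v-l_p)(p)+Q_p(l_p-\nabla y_t)$. The first term
is bounded by $Ch^{-d/2}\|\nabla v-l_p\|_{L_2(B_p)}$ in view of (H1), and the
second is bounded by \eqref{eq:Qp}. Therefore
\begin{equation}\label{eq:Nodal1}
 h^d\sum_p|\nabla v(p)-q_p|^2\leq Ch^{2+2\alpha}.
\end{equation}
\par
Next let $\delta_p=\dist(q_p,D(p))$. Jensen's inequality gives
\begin{equation*}
 \delta_p\leq Q_p\big(\dist(\nabla y_t-\Psi,D)\big)+|Q_p\Psi-\Psi(p)|
 \leq tQ_p|\sigma_t|+Ch^2.
\end{equation*}
Hence, by \eqref{eq:Qp}, \eqref{eq:Uniform} and $t=h^2$,
\begin{equation}\label{eq:Nodal2}
 h^d\sum_p\delta_p^2\leq C\big(t^2\|\sigma_t\|_\LT^2+t^2h^2|\sigma_t|_\HO^2+h^4\big)
 \leq Ch^2(S^2+h^2).
\end{equation}
We can write $q_p=k_p+\delta_pe_p$ with $k_p\in D(p)$ and $|e_p|=1$. Then
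\begin{equation*}
 g_p:=\frac\kappa{\kappa+\delta_p}\,q_p
 =\frac\kappa{\kappa+\delta_p}\,k_p+\frac{\delta_p}{\kappa+\delta_p}\,(\kappa e_p)
\end{equation*}
belongs to $N_p\cap D(p)$, and $|g_p-q_p|\leq C\delta_p$.
\par
By (H3) we can correct $v$ to a function $w\in V_h$ with $\nabla w(p)=g_p$ at
these vertices. At the remaining ones $\nabla w(p)=0\in D(p)$, so $w\in K_h$. The
estimates \eqref{eq:Nodal1} and \eqref{eq:Nodal2} give
$|w-v|_\HO\leq Ch(S+h^\alpha)$, and \eqref{eq:Recovery} follows from an inverse
estimate and (H2).
\end{proof}

\subsection{A Two-Sided Error Estimate}
With $w$ from Lemma~\ref{lem:Recovery}, the relations \eqref{eq:DVI} and
\eqref{eq:EL} imply
\begin{align}\label{eq:Split}
 A^2&=a(\bar y_h-y_t,\bar y_h-w)+a(\bar y_h-y_t,w-y_t)\notag\\
 &\leq\int_\Omega\sigma_t\cdot\nabla(\bar y_h-y_t)\,dx
 +\int_\Omega\sigma_t\cdot\nabla(y_t-w)\,dx+a(\bar y_h-y_t,w-y_t).
\end{align}
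By \eqref{eq:Normal} with $q=\nabla\bar y_h(x)$ and Lemma~\ref{lem:Violation}, the
first term on the right-hand side is at most $-S^2+CS(M+h^\alpha)$. By
\eqref{eq:G} and \eqref{eq:Recovery}, the second is at most $Ch(S+h^\alpha)$.
\par
The third term is at most $CA(S+h^\alpha)$. It is also at most
$C(E+h)(S+h^\alpha)$. To see this, split $\bar y_h-y_t$ into $\bar y_h-\bar y$ and
$\bar y-y_t$, and note that Theorem~\ref{thm:Regularity} gives
\begin{equation*}
 a(\bar y-y_t,z)=\int_\Omega\big[\beta\nabla(\bar u-u_t)\cdot\nabla z
 +(\bar y-y_t)z\big]dx\leq C|z|_\HO\qquad\forall\,z\in V.
\end{equation*}
Since $h\leq h^\alpha$, the inequality \eqref{eq:Split} becomes
\begin{equation}\label{eq:Key}
 A^2+S^2\leq C(M+h^\alpha)(S+h^\alpha).
\end{equation}
\par
We apply Young's inequality to \eqref{eq:Key} twice. Using $M\leq A$ we obtain
$A\leq C(S+h^\alpha)$, and using $M\leq E$ we obtain $A+S\leq C(E+h^\alpha)$.
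Together with the triangle inequality, these bounds prove the following theorem.
\begin{theorem}\label{thm:Equivalence}
Under the assumptions \eqref{eq:Data} and {\rm(H1)--(H3)}, the quantity
$R_h=\|\bar y-y_{h^2}\|_a+h\|\sigma_{h^2}\|_\LT$ satisfies
\begin{equation*}
 c(R_h+h^\alpha)\leq\|\bar y-\bar y_h\|_a+h^\alpha\leq C(R_h+h^\alpha).
\end{equation*}
\end{theorem}
\begin{remark}\rm
The quantity $R_h$ depends on the discretization only through the number $h$.
Up to constants and terms of order $h^\alpha$, the error is therefore the same for
all Hermite elements and all quasi-uniform meshes.
\end{remark}

\subsection{Orders of Convergence}
Theorem~\ref{thm:Penalty} says that $R_h\leq Ch^{2/(d+1)}$, which gives our upper
bound.
\begin{theorem}\label{thm:Upper}
Under the assumptions \eqref{eq:Data} and {\rm(H1)--(H3)}, we have
\begin{equation*}
 \|\bar y-\bar y_h\|_\HT+\|\bar u-\bar u_h\|_\LT\leq C\big(h^{2/(d+1)}+h^\alpha\big).
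\end{equation*}
\end{theorem}
\par
We call $\sigma\in[\LT]^d$ an \emph{$L_2$ multiplier} if, for a.e.\ $x$, we have
$\sigma(x)\cdot(q-\nabla\bar y(x))\leq0$ for all $q\in D(x)$, and if
\begin{equation}\label{eq:KKT}
 a(\bar y,z)-\ell(z)+\int_\Omega\sigma\cdot\nabla z\,dx=0\qquad\forall\,z\in V.
\end{equation}
\begin{corollary}\label{cor:FirstOrder}
Assume in addition that $\alpha=1$. If there is an $L_2$ multiplier, then
$\|\bar y-\bar y_h\|_\HT\leq Ch$. Conversely, if this estimate holds along one
sequence of meshes with $h\to0$, then there is an $L_2$ multiplier.
\end{corollary}
\begin{proof}
Let $\sigma$ be an $L_2$ multiplier. We subtract \eqref{eq:KKT} from
\eqref{eq:EL}, take $z=y_t-\bar y$, and use \eqref{eq:Normal} and
$\nabla y_t-t\sigma_t\in D(x)$ to obtain
\begin{equation*}
 \|y_t-\bar y\|_a^2+t\|\sigma_t\|_\LT^2
 \leq\int_\Omega\sigma\cdot\nabla(y_t-\bar y)\,dx
 \leq t\|\sigma\|_\LT\|\sigma_t\|_\LT.
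\end{equation*}
Hence $R_h\leq2h\|\sigma\|_\LT$, and Theorem~\ref{thm:Equivalence} applies.
\par
Conversely, Theorem~\ref{thm:Equivalence} shows that $\sigma_{h^2}$ is bounded in
$[\LT]^d$ along the given sequence. Since $y_t\to\bar y$ strongly in $V$, a weak
limit point $\sigma$ satisfies \eqref{eq:KKT}. By \eqref{eq:Normal} it also
satisfies $\int_U\sigma\cdot(\Psi+q-\nabla\bar y)\,dx\leq0$ for all $q\in D$ and
all measurable $U\subset\Omega$. The pointwise condition follows by letting $q$
run through a countable dense subset of $D$.
\end{proof}

\section{Lower Bounds}\label{sec:Lower}
In this section $f=0$ and $\Psi=0$. We rotate the coordinates so that a point of
$\partial D$ nearest to the origin lies on the positive $q_1$-axis. A translation,
a dilation and a rescaling of $y$, which preserve the form of the problem, then
reduce us to the case where
\begin{equation}\label{eq:Normalization}
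 B(0,22)\subset\Omega\quad\text{and}\quad
 \{|q|\leq1\}\subset D\subset\{q_1\leq1\}.
\end{equation}
We write $x=(x_1,x')$ and $\rho=|x'|$. For $\epsilon>0$ let $\cE_\epsilon$ be the
ellipsoid $\{x_1^2+\rho^2/\epsilon^2\leq1\}$, and let $\cE_0$ be the segment
$[-1,1]\times\{0\}$. Our building block is constructed in
Appendix~\ref{app:Ellipsoid}.
\begin{lemma}\label{lem:Block}
Let either $d=2$, $\epsilon=0$ and $\Lambda=1$, or $d=3$, $0<\epsilon\leq\frac14$
and $\Lambda=|\ln\epsilon|$. There are $Y\in C^1(\R^d)$ and a nonnegative measure
$\nu$ on $\cE_\epsilon$, whose mass is $8$ times the volume of the unit ball, such
that
\begin{equation}\label{eq:Block1}
 \Delta^2Y=-\partial_1\nu\ \text{in $\R^d$}\quad\text{and}\quad
 \nabla Y=0\ \text{on $\cE_\epsilon$}.
\end{equation}
On $\{|x_1|\leq5,\ \rho\leq1\}$ we have, with constants independent of $\epsilon$,
\begin{gather}
 |Y|+|\nabla Y|+|\Delta Y|\leq C\Lambda,\qquad
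 |\nabla Y|^2\leq C\Lambda^2\partial_1Y,\label{eq:Block2}\\
 \partial_1Y\geq c\rho^2\qquad\text{where $\rho\geq2\epsilon$}.\label{eq:Block3}
\end{gather}
\end{lemma}

\subsection{Construction of the Data}
If $d=3$, we let $k$ run through $2,3,\dots$ and set $\Lambda_k=\exp(k^3)$ and
$\epsilon_k=\exp(-\Lambda_k)$. If $d=2$, we use the single index $k=2$, with
$\Lambda_2=1$ and $\epsilon_2=0$. Let $Y_k$ and $\nu_k$ be given by
Lemma~\ref{lem:Block} for $\epsilon=\epsilon_k$ and translated by $2^{-k}$ in the
$x_2$ direction, and let $\rho_k$ be the distance to the translated axis.
\par
Fix a smooth function $\eta:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$
on $[2,\infty)$. For a small $\tau>0$ we define, on $\{|x_1|\leq4\}$,
\begin{equation*}
 r_k=2^{-k-3},\quad \tau_k=\tau e^{-k^2}\Lambda_k^{-2},\quad
 Z_k=\tau_k\,\eta(\rho_k/r_k)^2\,Y_k,\quad Z=\sum_kZ_k.
\end{equation*}
The tubes $\{\rho_k\leq2r_k\}$ are disjoint and $\epsilon_k\leq r_k/4$. By
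\eqref{eq:Block2} the series converges in $C^1$, and
$|Z|+|\nabla Z|+|\Delta Z|\leq C\tau$. On $\{r_k\leq\rho_k\leq2r_k\}$ we have
$Y_k^2\leq C\Lambda_k^2r_k^{-2}\partial_1Y_k$ by \eqref{eq:Block2} and
\eqref{eq:Block3}. Since the cutoff does not depend on $x_1$, it follows that
$|\nabla Z_k|^2\leq C\tau_k\Lambda_k^2r_k^{-4}\partial_1Z_k$. Hence, for small $\tau$,
\begin{equation}\label{eq:Z}
 |\nabla Z|^2\leq\tfrac12\partial_1Z.
\end{equation}
\par
Next take the odd piecewise linear function of $x_1$ with slope $1$ for
$|x_1|<5/2$ and slope $1/2$ elsewhere, truncate it between $\pm(20-|x|)^+$, and
mollify it with radius $1/2$. The result $y_*\in C_c^\infty(B(0,21))$ satisfies
$|\nabla y_*|\leq1$. In $B(0,9)$ it depends only on $x_1$, and its slope lies in
$[1/2,1]$, equals $1$ for $|x_1|\leq2$, and equals $1/2$ for $|x_1|\geq3$. We set
\begin{equation*}
 \bar y=y_*-\chi Z,\qquad \lambda=\sum_k\tau_k\nu_k,\qquad
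 y_d=\bar y+\beta(\Delta^2\bar y-\partial_1\lambda),
\end{equation*}
where $\chi=\eta(|x_1|-2)$, and verify that $\bar y$ is the optimal state for the
desired state $y_d$.
\par
\emph{Feasibility.} The function $\bar y$ is $C^1$, has compact support and has a
bounded Laplacian, so $\bar y\in V$. At the points of $B(0,9)$ with $|x_1|\leq3$
we have, by \eqref{eq:Z},
\begin{equation}\label{eq:Feasible}
 |\nabla\bar y|^2=(\partial_1y_*)^2-2\,\partial_1y_*\,\partial_1Z+|\nabla Z|^2
 \leq1-\tfrac12\partial_1Z\leq1.
\end{equation}
On the rest of the support of $\chi Z$ we have $|\nabla\bar y|\leq\frac12+C\tau\leq1$
for small $\tau$. We fix such a $\tau$. Then $\bar y\in K$ by
\eqref{eq:Normalization}.
\par
\emph{Smoothness of $y_d-\bar y$.} By \eqref{eq:Block1}, the distribution
$\Delta^2(\chi Z_k)+\tau_k\partial_1\nu_k$ vanishes on
$\{|x_1|<3,\ \rho_k<r_k\}$. Every point of its support is thus the center of a ball
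of radius $r_k/2$ on which $Y_k$ is biharmonic and bounded by $C\Lambda_k$. By
interior estimates, this distribution is a smooth function whose $C^j$ norm is at
most $C_j\tau_k\Lambda_kr_k^{-j-4}$. These bounds are summable for each $j$, so
\begin{equation}\label{eq:Smooth}
 g_0:=y_d-\bar y=\beta(\Delta^2\bar y-\partial_1\lambda)\in C_c^\infty(\Omega).
\end{equation}
\par
\emph{Optimality.} For every $z$ that is smooth near the closure of $B(0,21)$,
\begin{equation}\label{eq:ExampleKKT}
 a(\bar y,z)-\ell(z)=-\beta\int\partial_1z\,d\lambda.
\end{equation}
Let $y\in K$. Then $\partial_1y\leq1$ by \eqref{eq:Normalization}, while the
continuous function $\partial_1\bar y$ equals $1$ on the support of $\lambda$ by
\eqref{eq:Block1}. Applying \eqref{eq:ExampleKKT} to mollifications of $y-\bar y$
and passing to the limit, we obtain \eqref{eq:VI}.
\begin{remark}\label{rem:Narrow}\rm
The desired state $y_d=\bar y+g_0$ contains the term $\bar y$ and is therefore
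only as smooth as $\bar y$. It has compact support and a bounded Laplacian, so it
belongs to $W^{2,p}(\Omega)$ for all $p<\infty$ and to $C^{1,\gamma}(\bar\Omega)$
for all $\gamma<1$, but it is not $C^\infty$. \emph{This narrows the statements in
the abstract and in item {\rm(iii)} of Section~\ref{sec:Introduction}}. The words
``smooth data'' and the condition $y_d\in C_c^\infty(\Omega)$ there must be replaced
by the regularity just stated, together with $y_d-\bar y\in C_c^\infty(\Omega)$.
We do not prove the lower bounds for an infinitely differentiable $y_d$. The
sharpness of Theorem~\ref{thm:Upper}, which concerns $y_d\in\LT$, is not affected.
\end{remark}

\subsection{The Size of the Penalized Multiplier}
Let $T_k=\{|x_1|<2,\ \rho_k<r_k\}$. From \eqref{eq:Normalization},
\eqref{eq:Feasible} and \eqref{eq:Block3} we have
\begin{equation*}
 W\geq1-|\nabla\bar y|\geq\tfrac14\partial_1Z\geq c\tau_k\rho_k^2
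 \qquad\text{on $T_k\cap\{\rho_k\geq2\epsilon_k\}$}.
\end{equation*}
Here and below the constants are independent of $k$. Let $R>2\epsilon_k$. We use
the Cauchy--Schwarz inequality where $\rho_k<R$ and \eqref{eq:Penalty} where
$\rho_k\geq R$ to find
\begin{equation}\label{eq:TubeUpper}
 \int_{T_k}|\sigma_t|\,dx\leq CR^{(d-1)/2}\|\sigma_t\|_\LT
 +C\tau_k^{-1}R^{-2}t^{2/(d+1)}.
\end{equation}
\par
The smooth function $\zeta=x_1\eta(|x_1|)\eta(2\rho_k/r_k)$ vanishes outside $T_k$
and has $\partial_1\zeta=1$ on the support of $\nu_k$. Therefore \eqref{eq:EL},
\eqref{eq:ExampleKKT} and \eqref{eq:Penalty} imply
\begin{align}\label{eq:TubeLower}
 \beta\tau_k\leq\beta\int\partial_1\zeta\,d\lambda
 &=\int_\Omega\sigma_t\cdot\nabla\zeta\,dx+a(y_t-\bar y,\zeta)\notag\\
 &\leq Cr_k^{-1}\int_{T_k}|\sigma_t|\,dx+Cr_k^{-2}t^{1/(d+1)}.
\end{align}
We insert \eqref{eq:TubeUpper} with $R=C_*t^{1/(d+1)}\tau_k^{-1}r_k^{-1/2}$. The
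second term in \eqref{eq:TubeUpper} then contributes $C\tau_k/C_*^2$ to
\eqref{eq:TubeLower}, and can be absorbed if $C_*$ is large. It follows that
\begin{equation}\label{eq:SigmaLower}
 \|\sigma_t\|_\LT\geq c\,\tau_kr_kR^{-(d-1)/2},
\end{equation}
provided that $R>2\epsilon_k$ and $t^{1/(d+1)}\tau_k^{-1}r_k^{-2}$ is sufficiently
small.
\par
If $d=2$, both conditions hold for small $t$, and \eqref{eq:SigmaLower} reads
$\|\sigma_t\|_\LT\geq ct^{-1/6}$.
\par
If $d=3$, we choose the smallest $k$ with $\epsilon_k\leq t$. For small $t$ we then
have $(k-1)^3<\ln|\ln t|\leq k^3$, so that $\tau_k=|\ln t|^{-2+o(1)}$ and
$r_k=|\ln t|^{o(1)}$. Again both conditions hold for small $t$, and
\begin{equation*}
 \|\sigma_t\|_\LT\geq c\,\tau_k^2r_k^{3/2}t^{-1/4}\geq ct^{-1/4}|\ln t|^{-5}.
\end{equation*}
\par
Finally, Theorem~\ref{thm:Equivalence} gives
$\|\bar y-\bar y_h\|_a\geq ch\|\sigma_{h^2}\|_\LT-h^\alpha$. We have proved the
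following result.
\begin{theorem}\label{thm:Lower}
Let $\alpha>2/(d+1)$, $\beta>0$, $f=0$ and $\Psi=0$, and let $D\neq\R^d$ be any
closed convex set with the origin in its interior. There is a compactly supported
$y_d$, belonging to $W^{2,p}(\Omega)$ for all $p<\infty$, with the following
property. For every family of spaces that satisfies {\rm(H1)--(H3)} and all
sufficiently small $h$,
\begin{equation*}
 \|\bar u-\bar u_h\|_\LT\geq
 \begin{cases} c\,h^{2/3}&\quad\text{if $d=2$},\\[2pt]
 c\,h^{1/2}|\ln h|^{-5}&\quad\text{if $d=3$}.\end{cases}
\end{equation*}
The same bounds hold for $\|\bar y-\bar y_h\|_\HT$.
\end{theorem}

\section{A First Order Variant on Cartesian Meshes}\label{sec:Variant}
The loss of accuracy in Theorem~\ref{thm:Lower} is caused by the discrete
constraint and not by the space $V_h$. To illustrate this, let $\Omega$ be a
rectangle or a box (with $\alpha=1$), $\cT_h$ a uniform Cartesian mesh, $\Psi=0$,
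and $D=D_1\times\dots\times D_d$ a product of closed intervals. We interchange the
two operators in \eqref{eq:Kh} and let $\tilde y_h$ minimize $\cJ$ over
\begin{equation*}
 \tilde K_h=\{v\in V_h:\,\nabla(P_hv)\in D\ \text{a.e.\ in $\Omega$}\}.
\end{equation*}
This means that the difference quotient of $v$ along each edge parallel to the
$x_i$-axis belongs to $D_i$.
\begin{theorem}\label{thm:Variant}
In this setting, under the assumptions \eqref{eq:Data} and {\rm(H2)}, we have
$\|\bar y-\tilde y_h\|_\HT\leq Ch$.
\end{theorem}
\begin{proof}
We extend the functions in $V$ to $\R^d$ by odd reflections. The extensions are
locally in $H^2$, and that of $\bar y$ is locally in $H^3$ because
$\Delta\bar y\in H^1_0(\Omega)$. Let $(\Pi v)(x)$ be the mean of $P_hv$ over the
translate of a mesh cell centered at $x$. Then $\Pi v$ is a $C^1$ spline with the
same odd symmetries, so $\Pi v\in V$. The operator $\Pi$ is local, and it changes
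a quadratic polynomial only by a constant. By the Bramble--Hilbert lemma, applied
to $\tilde y_h-\bar y$ and to $\bar y$,
\begin{equation}\label{eq:Pi}
 |\tilde y_h-\Pi\tilde y_h|_\HO\leq C\big(h\|\bar y-\tilde y_h\|_a+h^2\big).
\end{equation}
For $x\in\Omega$, the number $\partial_i(\Pi\tilde y_h)(x)$ is the integral over
$\Omega$ of $\partial_iP_h\tilde y_h$ against a nonnegative weight of mass at most
$1$. Indeed, under an odd reflection the part of the averaging cell beyond a face
of $\Omega$ cancels a part of the same cell on the other side. Since $0\in D_i$,
we conclude that $\Pi\tilde y_h\in K$.
\par
We now argue as in \cite{Falk}. The residual $r(z)=a(\bar y,z)-\ell(z)$ satisfies
$|r(z)|\leq C|z|_\HO$ on $V$ because $\bar u\in H^1_0(\Omega)$. The approximation
$v$ of $\bar y$ from (H2) has the same vertex values as $\bar y$, so
$v\in\tilde K_h$. Hence
\begin{align*}
 \|\bar y-\tilde y_h\|_a^2&\leq a(\bar y-\tilde y_h,\bar y-v)+r(v-\bar y)
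 +r(\bar y-\Pi\tilde y_h)+r(\Pi\tilde y_h-\tilde y_h)\\
 &\leq C\big(h\|\bar y-\tilde y_h\|_a+h^2\big)
\end{align*}
by (H2), \eqref{eq:VI} and \eqref{eq:Pi}, which implies the theorem.
\end{proof}

\section{Concluding Remarks}\label{sec:Conclusion}
The first order convergence found in \cite{BSW1,BSW2} is tied to the square
integrability of the multiplier, which fails in two and three dimensions even for
constant bounds. When the corners of the domain do not limit the accuracy, the
worst case order of the method is $2/3$ for $d=2$ and, up to a logarithm, $1/2$
for $d=3$. We have not tried to optimize the power of that logarithm, and we do
not claim that the behavior in Theorem~\ref{thm:Lower} is generic.
\par
Our conditions on $f$ and $\Psi$ are stronger than the conditions $f\in\HO$ and
$\Psi\in[\HT]^d$ proposed in \cite{BSW2}. Data that are not compatible with the
boundary condition produce Dirac measures at the endpoints in one dimension. Their
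effect in higher dimensions is not covered here, nor are mixed boundary conditions.

\appendix
\section{Proof of Lemma~\ref{lem:Convex}}\label{app:Inequality}
We adapt the integration by parts in \cite[Chapter~3]{Grisvard}. Related
inequalities for isotropic nonlinearities can be found in \cite{CM}.
\par
Suppose first that $\Omega$ is replaced by a smooth bounded convex domain $U$, that
$F$ is any smooth function with $0\leq\nabla^2F\leq I$, that
$\Psi\in[C_c^\infty(U)]^d$, and that $v\in C^\infty(\bar U)$ vanishes on
$\partial U$. Let $n$ be the outer normal, $\nabla_\Gamma$ the tangential gradient,
$B=\nabla_\Gamma n\geq0$, $H=\tr B$ and $g=\partial v/\partial n$. On $\partial U$
we have
\begin{equation*}
 \nabla v=gn,\qquad \Delta v=v_{nn}+Hg,\qquad(\nabla^2v)n=v_{nn}n+\nabla_\Gamma g.
\end{equation*}
The divergence theorem for the field $\theta\Delta v-(\nabla^2v)\theta$ gives
\begin{equation}\label{eq:Boundary}
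 \int_U\big[(\Div\theta)\Delta v-\nabla\theta:\nabla^2v\big]dx
 =\int_{\partial U}\big[Hg\,\theta\cdot n-\theta\cdot\nabla_\Gamma g\big]dS.
\end{equation}
The field $X=\int_0^g(\nabla F)(sn)\,ds$ on $\partial U$ has the tangential
divergence
\begin{equation*}
 \Div_\Gamma X=\theta\cdot\nabla_\Gamma g+\int_0^gs\tr\big((\nabla^2F)(sn)B\big)ds,
\end{equation*}
and $\int_{\partial U}\Div_\Gamma X\,dS=\int_{\partial U}HX\cdot n\,dS$. So the
right-hand side of \eqref{eq:Boundary} equals
\begin{equation*}
 \int_{\partial U}\int_0^g\Big[H\big((\nabla F)(gn)-(\nabla F)(sn)\big)\cdot n
 +s\tr\big((\nabla^2F)(sn)B\big)\Big]ds\,dS.
\end{equation*}
This is nonnegative, because for $s$ between $0$ and $g$ both terms in the bracket
have the sign of $g$. Furthermore $0\leq\nabla^2F\leq I$ implies
$\partial_i\theta\cdot\partial_i(\nabla v-\Psi)\geq|\partial_i\theta|^2$. Hence
\begin{equation*}
 \int_U(\Div\theta)\Delta v\,dx\geq\int_U\nabla\theta:\nabla^2v\,dx
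 \geq\int_U\big[|\nabla\theta|^2+\nabla\theta:\nabla\Psi\big]dx,
\end{equation*}
which is \eqref{eq:Convex} after an integration by parts.
\par
In the general case let $F_j$ be mollifications of $F$, so that
$\nabla F_j\to\nabla F$ uniformly. Choose smooth convex domains
$U_j\uparrow\Omega$ and functions $\Psi_j$, $\varphi_j$, smooth and compactly
supported in $U_j$, with $\Psi_j\to\Psi$ in $[\HT]^d$ and $\varphi_j\to\Delta v$ in
$\LT$. Let $v_j\in H^1_0(U_j)$ solve $\Delta v_j=\varphi_j$. Its extension by zero
converges to $v$ in $H^1_0(\Omega)$, and
$|v_j|_{H^2(U_j)}\leq\|\varphi_j\|_\LT$ by the smooth case with
$F(q)=|q|^2/2$ and $\Psi=0$. Therefore
$\theta_j=(\nabla F_j)(\nabla v_j-\Psi_j)$ converges to $\theta$ in $L_2$, and
$\nabla\theta_j|_{U_j}$, extended by zero, converges weakly in $L_2$ to
$\nabla\theta$. In the inequality for $v_j$, the first and the last integral
converge and the middle one is weakly lower semicontinuous. This proves
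\eqref{eq:Convex}.

\section{Proof of Lemma~\ref{lem:Block}}\label{app:Ellipsoid}
We use the classical harmonic and biharmonic potentials of a homogeneous
ellipsoid (cf.\ \cite{Mura}), and verify the identities that we need. The
semicircle law that appears for $d=2$ is the equilibrium measure found by Mora,
Rondi and Scardia \cite{MRS} for edge dislocations, whose interaction kernel is,
up to constants, a second derivative of the biharmonic fundamental solution.
\par
Let $d\in\{2,3\}$, $0<\epsilon\leq\frac14$ and, for $s\geq0$,
\begin{gather*}
 q(x,s)=\frac{x_1^2}{1+s}+\frac{\rho^2}{\epsilon^2+s}-1,\\
 p(s)=(1+s)^{1/2}(\epsilon^2+s)^{(d-1)/2},\qquad\Theta(s)=(1+s)p(s).
\end{gather*}
Let $\xi(x)=0$ on $\cE_\epsilon$, and let $\xi(x)$ be the positive root of
$q(x,\cdot)$ elsewhere. Then $\xi$ is locally Lipschitz continuous,
$\xi\leq|x|^2$, $\rho^2\leq\epsilon^2+\xi$, and $q(x,s)>0$ exactly when $s<\xi(x)$.
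We define
\begin{equation*}
 U_\epsilon=\int_0^\xi\frac qp\,ds\qquad\text{and}\qquad
 Y_\epsilon=x_1\int_0^\xi\frac{sq}\Theta\,ds.
\end{equation*}
Outside $\cE_\epsilon$ the integrands vanish at $s=\xi$. So the first derivatives
are obtained by differentiating under the integral sign, and they are locally
Lipschitz continuous and vanish on $\cE_\epsilon$.
\par
A direct calculation gives $\Delta q=4p'/p$, $\Delta(x_1q)=4x_1\Theta'/\Theta$ and
$|\nabla q|^2=-4\partial_sq$. The last identity implies
$\nabla q\cdot\nabla\xi=4$ at $s=\xi>0$. Outside $\cE_\epsilon$ we therefore have
\begin{align*}
 \Delta U_\epsilon&=\int_0^\xi\frac{4p'}{p^2}\,ds+\frac4{p(\xi)}=4\epsilon^{1-d},\\
 \Delta Y_\epsilon&=4x_1\Big[\int_0^\xi\frac{s\Theta'}{\Theta^2}\,ds
 +\frac\xi{\Theta(\xi)}\Big]=4x_1\int_0^\xi\frac{ds}\Theta=2\partial_1U_\epsilon.
\end{align*}
Hence $\Delta^2Y_\epsilon=-\partial_1\nu_\epsilon$ in $\R^d$, where $\nu_\epsilon$
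is the Lebesgue measure on $\cE_\epsilon$ multiplied by $8\epsilon^{1-d}$. We also
have
\begin{equation}\label{eq:GradY}
 \partial_1Y_\epsilon=\int_0^\xi\frac s\Theta\Big(q+\frac{2x_1^2}{1+s}\Big)ds\geq0,
 \qquad
 \partial_\rho Y_\epsilon=2x_1\rho\int_0^\xi\frac s{\epsilon^2+s}\,\frac{ds}\Theta.
\end{equation}
Since $sq\leq|x|^2$, it follows that on bounded sets
\begin{equation}\label{eq:BoundY}
 |Y_\epsilon|+|\nabla Y_\epsilon|+|\Delta Y_\epsilon|
 \leq C\int_0^\infty\frac{ds}\Theta\leq
 \begin{cases}C&\text{if $d=2$},\\ C|\ln\epsilon|&\text{if $d=3$}.\end{cases}
\end{equation}
\par
\emph{The case $d=3$.} We take $Y=Y_\epsilon$ and $\nu=\nu_\epsilon$. On the
cylinder in the lemma $\xi\leq26$, so $s/\Theta\geq cs/(\epsilon^2+s)$ for
$s\leq\xi$. By \eqref{eq:GradY},
\begin{equation*}
 \partial_1Y\geq c\,\frac{x_1^2\xi^2}{\epsilon^2+\xi}\qquad\text{and}\qquad
 |\partial_\rho Y|\leq C\Lambda\frac{|x_1|\rho\,\xi}{\epsilon^2+\xi}
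 \leq C\Lambda\frac{|x_1|\,\xi}{(\epsilon^2+\xi)^{1/2}}.
\end{equation*}
Together with \eqref{eq:BoundY}, this proves \eqref{eq:Block2}. If
$\rho\geq2\epsilon$ and $\rho^2/8\leq s\leq\rho^2/4$, then $q\geq1$ and
$s/\Theta\geq c$, which proves \eqref{eq:Block3}.
\par
\emph{The case $d=2$.} By \eqref{eq:BoundY} and interior elliptic estimates,
$Y_\epsilon$ converges locally in $C^1$ to a function $Y_0$ along a sequence
$\epsilon\to0$. The measures $\nu_\epsilon$ converge weakly to the measure
$d\nu=16(1-x_1^2)^{1/2}dx_1$ on $\cE_0$. The limit $Y_0$ satisfies
\eqref{eq:Block1} and \eqref{eq:BoundY}, and by \eqref{eq:GradY} it satisfies
$\partial_1Y_0\geq0$ and $|\partial_2Y_0|\leq C|x_2|$ on bounded sets. We take
$Y=Y_0+x_1x_2^2$. The added term is biharmonic and its gradient vanishes on
$\cE_0$, so \eqref{eq:Block1} still holds. Finally $\partial_1Y\geq x_2^2$ and
$|\partial_2Y|\leq C|x_2|$, which together with \eqref{eq:BoundY} give
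\eqref{eq:Block2} and \eqref{eq:Block3}.

\end{document}
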